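\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hu}{\widehat u}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
\LARGE A Sufficient Maximum Principle for Discounted Stochastic Control with a Nonconcave Hamiltonian
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.} {\small We prove a sufficient Pontryagin principle for infinite horizon problems with one-sided Lipschitz drift, Lipschitz and possibly degenerate diffusion, and a bounded, possibly nonconvex control set. Above an explicit discount threshold, concavity of the Hamiltonian can be replaced by a semiconcavity bound and quadratic growth in the control. Both are needed only in a conditional time average, which admits bang-bang controls. The action of the control on the diffusion must still be penalized pointwise. The threshold is sharp when the bounds hold pointwise and when the noise is additive. We then treat smooth bounded dynamics with uncontrolled diffusion, compact control set and a reward with bounded derivatives. If the noise uniformly breaks ties in the reward, then for all large discount rates there is exactly one extremal, and it gives the unique optimal control. This is applied to a logistic harvesting model.}

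\section{\textbf{Introduction}}

This paper concerns conditions under which a solution of the Pontryagin system of a discounted stochastic control problem is globally optimal. The standard condition, due to Mangasarian and Arrow, is concavity of the Hamiltonian; see \cite{SS}. On the infinite horizon, Haadem, \O ksendal and Proske \cite{HOP} combined it with a transversality condition. Maslowski and Veverka \cite{MV} showed that transversality is automatic when the drift is one-sided Lipschitz, the control set is bounded and convex, and the discount rate is large. Later work includes the necessary principle of Orrieri and Veverka \cite{OV}, the ergodic principle of \cite{OTV} and mean field versions such as \cite{HL}.

Concavity is a severe restriction for nonlinear systems. With drift $x-x^3+u$, additive noise and a quadratic reward, it holds only where the adjoint variable is zero. In deterministic control it can be relaxed by quadratic verification functions, as in Zeidan \cite{Ze}. For mechanical Lagrangians on compact manifolds, Agrachev \cite{Ag} found a sharp discount rate above which a smooth optimal synthesis exists. For diffusions on a finite horizon, Reisinger, Stockinger and Zhang \cite{RSZ} use large discounting to prove convergence of a gradient method to a stationary point. The last two works need a cost that is strongly convex in the control. For deterministic bang-bang problems, that role is played by a condition on the set where the switching function is small, which leads to local optimality \cite{Fe,CWW}. A different tool is Delarue's uniqueness theorem for forward-backward equations (FBSDE) \cite{De}, which needs a finite horizon, Lipschitz coupling and nondegenerate noise.

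We prove two results that need neither concavity in the state, nor concavity in the control, nor ellipticity.

Theorem \ref{main} contains the main theorem of \cite{MV}. It gives global optimality, above an explicit discount threshold, when the Hamiltonian is semiconcave and its gap in the control grows quadratically \emph{in conditional mean}. Only the action of the control on the diffusion has to be dominated by the gap pointwise. If all bounds hold pointwise, the threshold is
\begin{equation}\label{sharp}
2(\mu+B\rho)+(L+N\rho)^2 .
\end{equation}
Here $\mu,L$ are the monotonicity and Lipschitz constants in the state, $B,N$ are the Lipschitz constants in the control, and $\rho$ measures the failure of concavity. This case is the stochastic counterpart of the arguments in \cite{Ze,Ag}, and we show that \eqref{sharp} cannot be lowered. The main point is the averaged case. For additive noise it has the same threshold, and in general $B\rho$ and $N\rho$ are multiplied by at most $4$ and $2$. We do not claim that these two factors are optimal. In a model class, the averaged growth condition is also necessary for optimality, up to a dimensional constant.

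Theorem \ref{ties} has hypotheses on the coefficients only. It assumes smooth bounded dynamics, a reward with bounded derivatives, uncontrolled diffusion, a compact control set, and that the noise uniformly separates any two controls whose running rewards are tied. For all large discount rates, the maximum condition is then necessary and sufficient, and the closed-loop FBSDE is uniquely solvable. Its coupling may be discontinuous, and the controlled coordinates may carry no noise at all. The idea that Brownian payoff shocks remove indeterminacy goes back to Frankel and Pauzner \cite{FP}. Their argument rests on strategic complementarity, which is not assumed here.

Section 2 states the problem. Section 3 proves a Hardy inequality for controlled diffusions, and Section 4 deduces the maximum principle. Section 5 contains the sharpness results and an example with cubic drift. Section 6 treats the closed-loop FBSDE and the logistic model.

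\section{Formulation of the problem}

\subsection{Preliminaries}
Let $W$ be a $d$-dimensional Wiener process with augmented natural filtration $(\mathcal F_t)$. All processes are progressive, and those depending on a parameter are jointly measurable. Euclidean norms of vectors and matrices are written $|\cdot|$. For a discount rate $\beta>0$ put
\[
I(a)=\E\int_0^\infty e^{-\beta t}a_t\,dt,\qquad \|a\|=I(|a|^2)^{1/2}.
\]
For $a\ge0$ let $[a]$ be the least $c\in[0,\infty]$ such that
\[
\E\int_\tau^\infty e^{-\beta t}a_t\,dt\le c\;\E\int_\tau^\infty e^{-\beta t}\,dt
\quad\text{for all stopping times }\tau\le\infty .
\]
Thus $[a]$ bounds the conditional discounted averages of $a$.

\subsection{Discounted control problem}
Let $U\subset\R^k$ be a nonempty bounded Borel set. Every $U$-valued process is an admissible control. The discounted control problem (DCP) is to maximize $J(u)=I(f(X,u))$ subject to
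\begin{equation}\label{sde}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x_0\in\R^n .
\end{equation}
We write $J(x,u)$ when the initial state is $x$. The following is assumed throughout, for all $x,x'\in\R^n$ and $u\in U$.
\begin{description}
\item[(H1)] $b$ and $\sigma$ are continuous on $\R^n\times\overline U$.
\item[(H2)] $\langle x-x',b(x,u)-b(x',u)\rangle\le\mu|x-x'|^2$.
\item[(H3)] $|\sigma(x,u)-\sigma(x',u)|\le L|x-x'|$.
\item[(H4)] $f$ is Borel, $b,\sigma,f$ are $C^1$ in $x$, and $I(|f(X,u)|)<\infty$ for every admissible control.
\end{description}
It is standard that \eqref{sde} has a unique solution and that $\E\sup_{t\le T}|X_t|^2<\infty$ for all $T$. As in \cite{MV}, the Hamiltonian is
\[
\cH(x,u,y,z)=\langle b(x,u),y\rangle+\Tr(\sigma(x,u)^\top z)+f(x,u)-\beta\langle x,y\rangle .
\]

An \emph{extremal} is a quadruple $(\hX,\hu,\hY,\hZ)$ such that $(\hX,\hu)$ solves \eqref{sde}, $\|\hY\|+\|\hZ\|<\infty$, and
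\begin{gather}
-d\hY_t=\nabla_x\cH(\hX_t,\hu_t,\hY_t,\hZ_t)\,dt-\hZ_t\,dW_t,\label{bsde}\\
\cH(\hX_t,\hu_t,\hY_t,\hZ_t)=\max_{u\in U}\cH(\hX_t,u,\hY_t,\hZ_t)\qquad \mathbf P\otimes dt\text{-a.e.}\label{max}
\end{gather}
Write $\cH_t(x,u)=\cH(x,u,\hY_t,\hZ_t)$. The \emph{gap} of the extremal is the nonnegative function $u\mapsto\cH_t(\hX_t,\hu_t)-\cH_t(\hX_t,u)$. Its \emph{excess} is
\[
\cE_t(x,u)=\cH_t(x,u)-\cH_t(\hX_t,\hu_t)-\langle\nabla_x\cH_t(\hX_t,\hu_t),x-\hX_t\rangle .
\]

\section{Estimates for the controlled FBSDE on the infinite horizon}

Fix an extremal and another admissible pair $(X,u)$, started at any $x\in\R^n$, with $I(|f(X,u)|)<\infty$. Put
\[
\Delta_t=X_t-\hX_t,\qquad v_t=|u_t-\hu_t| .
\]
The first lemma is the usual duality computation, as in \cite{MV}.

\begin{lemma}\label{identity}
If $\beta>2\mu+L^2$, then $\|X\|+\|\hX\|<\infty$, and for some $T_j\to\infty$
\[
J(x,u)-J(\hu)=\langle\hY_0,\Delta_0\rangle+\lim_j\E\int_0^{T_j}e^{-\beta t}\cE_t(X_t,u_t)\,dt .
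\]
\end{lemma}

\begin{proof}
For each $\varepsilon>0$, (H1)--(H3) give
\[
2\langle x,b(x,u)\rangle+|\sigma(x,u)|^2\le(2\mu+L^2+\varepsilon)|x|^2+C_\varepsilon,
\]
and the first claim follows from It\^o's formula. The process $e^{-\beta t}\langle\hY_t,\Delta_t\rangle$ has drift
\[
e^{-\beta t}\big(\cE_t(X_t,u_t)-f(X_t,u_t)+f(\hX_t,\hu_t)\big).
\]
Its stochastic integrals are martingales by the Burkholder--Davis--Gundy inequality. Since $I(|\hY||\Delta|)<\infty$, we can choose $T_j$ with $e^{-\beta T_j}\E|\hY_{T_j}||\Delta_{T_j}|\to0$.
\end{proof}

\subsection{Quadratic growth in the mean}

\begin{definition}
A family $G_t(u)\ge0$, $u\in U$, has \emph{mean growth} $\lambda>0$ at $\hu$ if there are processes $m_t(r)\ge0$ with $[m(r)]\le r/(2\lambda)$ for all $r>0$ such that, $\mathbf P\otimes dt$-a.e.,
\begin{equation}\label{growth}
r|u-\hu_t|-G_t(u)\le\int_0^r m_t(s)\,ds\qquad\text{for all }u\in U,\ r>0 .
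\end{equation}
\end{definition}

If $G_t(u)\ge\lambda|u-\hu_t|^2$, one can take $m_t(r)=r/(2\lambda)$. For a bang-bang control with $U=[-1,1]$ and switching function $S$, the gap is $|S_t||u-\hu_t|$, and one can take $m_t(r)=2\cdot\mathbf 1_{\{|S_t|\le r\}}$. Mean growth then follows from the occupation bound $[\mathbf 1_{\{|S|\le r\}}]\le r/(4\lambda)$, although the gap vanishes identically at every zero of $S$.

The next lemma uses the level crossing argument familiar from martingale $H^1$--BMO duality \cite{Ga}.

\begin{lemma}\label{carleson}
Let $\Lambda\ge0$ be continuous, adapted and nondecreasing, with $\|\Lambda\|<\infty$. If $K\ge0$ satisfies $[K]\le\kappa$, and $G$ has mean growth $\lambda$, then
\[
I(K\Lambda^2)\le\kappa\|\Lambda\|^2,\qquad I(\Lambda v)\le\big(I(G(u))/\lambda\big)^{1/2}\|\Lambda\| .
\]
\end{lemma}

\begin{proof}
Let $\tau_r=\inf\{t:\Lambda_t>r\}$. If $[m(r)]\le2cr$ for all $r$, then by Tonelli's theorem
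\[
I\Big(\int_0^{\Lambda}m(r)\,dr\Big)=\int_0^\infty\E\int_{\tau_r}^\infty e^{-\beta t}m_t(r)\,dt\,dr
\le\int_0^\infty2cr\,\E\int_{\tau_r}^\infty e^{-\beta t}dt\,dr=c\|\Lambda\|^2 .
\]
The choice $m_t(r)=2rK_t$ gives the first claim. Taking $r=s\Lambda_t$ in \eqref{growth} gives
\[
sI(\Lambda v)\le I(G(u))+s^2\|\Lambda\|^2/(4\lambda).
\]
Divide by $s$ and minimize over $s>0$.
\end{proof}

\subsection{A Hardy inequality}
Let $\kappa,\chi,B,N\ge0$ and $\lambda>0$. We impose two conditions on a process $K\ge0$ and a family $G\ge0$.
\begin{description}
\item[(C1)] $[K]\le\kappa$, and $G$ has mean growth $\lambda$ at $\hu$.
\item[(C2)] $\mathbf P\otimes dt$-a.e., for all $u\in U$,
\[
|b(\hX_t,u)-b(\hX_t,\hu_t)|\le B|u-\hu_t|,\qquad
\lambda|\sigma(\hX_t,u)-\sigma(\hX_t,\hu_t)|^2\le N^2G_t(u).
\]
\end{description}
The \emph{pointwise case} is $K_t=\kappa$, $G_t(u)=\lambda|u-\hu_t|^2$. In this case $\mu$ may have either sign and we put $\theta=1$. Otherwise we take $\mu\ge0$ in (H2) and put
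\[
\theta=1+L/\sqrt\beta\quad\text{if }N=0,\qquad\theta=2\quad\text{if }N>0 .
\]
Finally, let
\begin{equation}\label{threshold}
\rho=\frac{\chi+\sqrt{\chi^2+\kappa\lambda}}{\lambda},\qquad
\beta^*=2(\mu+B\theta^2\rho)+(L+N\theta\rho)^2 .
\end{equation}
Note that $\rho$ is the larger root of $\lambda\rho^2=2\chi\rho+\kappa$.

\begin{proposition}\label{hardy}
Assume (C1), (C2) and $\beta>\beta^*$. Then
\[
I\big(K|\Delta|^2+2\chi|\Delta|v\big)\le I(G(u))+\frac{\lambda\theta^2\rho^2}{\beta-\beta^*}\,|\Delta_0|^2 ,
\]
and the left side is finite.
\end{proposition}

\begin{proof}
Put $w_t=|\sigma(\hX_t,u_t)-\sigma(\hX_t,\hu_t)|$. Since $w\le C(1+|\hX|)$, we have $\|w\|<\infty$. By It\^o's formula, $d|\Delta_t|^2=\alpha_t\,dt+dM_t$, where $M$ is a martingale and
\[
\alpha_t\le c_t(|\Delta_t|),\qquad c_t(y):=2\mu y^2+2Bv_ty+(Ly+w_t)^2 .
\]
Fix $r>|\Delta_0|$. Suppose first that we are not in the pointwise case, so that $c_t$ is nondecreasing on $[0,\infty)$.

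\emph{Step 1: a majorant of $|\Delta|$.} Solve pathwise
\[
\dot S_t=c_t\big((|\Delta_t|^2+S_t)^{1/2}\big)-\alpha_t,\qquad S_0=r^2-|\Delta_0|^2>0 .
\]
For $S>0$ the right side is nonnegative, locally Lipschitz and of linear growth in $S$. Hence there is a global adapted positive solution. The process $R=(|\Delta|^2+S)^{1/2}$ satisfies $R\ge|\Delta|$ and $dR_t^2=c_t(R_t)\,dt+dM_t$.

Since $c_t(y)\le(2\mu+L^2+\varepsilon)y^2+C_\varepsilon(v_t^2+w_t^2)$, localization and Gronwall's lemma give $\|R\|<\infty$. Integrating $\E R_t^2$ against $\beta e^{-\beta t}$ gives
\begin{equation}\label{energy}
\beta\|R\|^2=r^2+2\mu\|R\|^2+2B\,I(Rv)+\|LR+w\|^2 .
\end{equation}

\emph{Step 2: its running maximum.} We have
\[
dR_t=\frac{c_t(R_t)-|\zeta_t|^2}{2R_t}\,dt+\langle\zeta_t,dW_t\rangle,\qquad|\zeta_t|\le LR_t+w_t ,
\]
so the drift of $R$ is nonnegative. Let $R^*_t=\max_{s\le t}R_s$ and $Q=R^*-R$. As $Q\,dR^*=0$, we get $dQ^2=-2Q\,dR+|\zeta|^2dt$. By localization, $\E Q_t^2\le\E\int_0^t|\zeta_s|^2ds$. Therefore
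\[
\beta\|Q\|^2\le\|LR+w\|^2 .
\]
The right side equals $L^2\|R\|^2$ if $N=0$. It is always at most $\beta\|R\|^2$, by \eqref{energy}. Hence $\|R^*\|\le\theta\|R\|$.

\emph{Step 3: conclusion.} Put $g=(I(G(u))/\lambda)^{1/2}$. Lemma \ref{carleson} with $\Lambda=R^*$, together with (C2), gives
\begin{equation}\label{three}
I(KR^2)\le\kappa\theta^2\|R\|^2,\qquad I(Rv)\le\theta g\|R\|,\qquad\|w\|\le Ng .
\end{equation}
In the pointwise case take $R=|\Delta|$ instead. Then \eqref{energy} holds with ``$\le$'', and \eqref{three} holds with $\theta=1$ by the Cauchy--Schwarz inequality.

In both cases the left side of the assertion is finite, because $v$ is bounded. We may assume $g<\infty$. The left side is then at most
\[
P:=\kappa\theta^2\|R\|^2+2\chi\theta g\|R\| .
\]
If $g\ge\theta\rho\|R\|$, then $P\le\lambda g^2=I(G(u))$ by the definition of $\rho$. If $g<\theta\rho\|R\|$, then $P\le\lambda\theta^2\rho^2\|R\|^2$, while \eqref{energy} and \eqref{three} give $(\beta-\beta^*)\|R\|^2\le r^2$. Let $r\downarrow|\Delta_0|$.
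\end{proof}

\section{Sufficient stochastic maximum principle without concavity}

\begin{theorem}[Sufficient maximum principle]\label{main}
Assume (H1)--(H4), and let $(\hX,\hu,\hY,\hZ)$ be an extremal. The control $\hu$ is optimal for the DCP in each of the following cases. The inequalities are required $\mathbf P\otimes dt$-a.e., for all $(x,u)\in\R^n\times U$.
\begin{enumerate}
\item[(a)] $\cE_t(x,u)\le0$, and $\beta>2\mu+L^2$.
\item[(b)] There are $K$ and $G$ satisfying (C1) and (C2) such that
\begin{equation}\label{semi}
\cE_t(x,u)\le K_t|x-\hX_t|^2+2\chi|x-\hX_t||u-\hu_t|-G_t(u),
\end{equation}
and $\beta>\beta^*$, with $\beta^*$ given by \eqref{threshold}.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\beta>2\mu+L^2$, so Lemma \ref{identity} applies, with $\Delta_0=0$. This proves (a). In case (b), the lemma and Proposition \ref{hardy} give
\[
J(u)-J(\hu)\le I\big(K|\Delta|^2+2\chi|\Delta|v\big)-I(G(u))\le0 .\qedhere
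\]
\end{proof}

\begin{remark}
The main theorem of \cite{MV} assumes, among other things, that $U$ is convex, $\cH_t$ is concave and $\beta>2\mu+2L^2$. Its adjoint pair lies in the class used here. These hypotheses imply (a), by Arrow's argument. Indeed, $\sup_u\cH_t(\cdot,u)$ is concave, and $\cH_t(\cdot,\hu_t)$ touches it from below at $\hX_t$. So $\nabla_x\cH_t(\hX_t,\hu_t)$ is a supergradient there, which means $\cE_t\le0$.

Case (a) is the classical condition of Leitmann and Stalford \cite{LS} and corresponds to $\rho=0$. The new content is (b).
\end{remark}

\begin{remark}\label{along}
The proof uses \eqref{semi} only along admissible pairs started at $x_0$, and only after integration.
\end{remark}

\section{Examples}

\subsection{Example 1 -- Sharpness of the threshold}
In the pointwise case, and for additive noise ($L=N=0$), we have $\theta=1$, so $\beta^*$ equals \eqref{sharp}. This value cannot be lowered.

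\begin{proposition}
Let $\mu\in\R$, $L,N,\kappa,\chi\ge0$ and $B,\lambda>0$, and let $\beta>0$ be smaller than \eqref{sharp}. Then some scalar problem with $U=[-1,1]$ satisfies (H1)--(H4) and has a nonoptimal extremal for which (C1), (C2) and \eqref{semi} hold in pointwise form.
\end{proposition}

\begin{proof}
Take $x_0=0$ and
\[
b=\mu x+Bu,\qquad\sigma=Lx+Nu,\qquad f=\kappa x^2+2\chi xu-\lambda u^2 .
\]

Let $\rho>0$. Decreasing $\mu$ if necessary, we may assume that $\beta$ lies strictly between $2\mu+L^2$ and \eqref{sharp}. The zero quadruple is an extremal with $\cE=f$. Choose $s\in(0,\rho)$ with
\[
\gamma:=2(\mu+Bs)+(L+Ns)^2>\beta .
\]
Ignore the constraint for the moment. Take $u=1$ on $[0,1]$, $u=sX$ on $(1,T]$, and $u=0$ afterwards. On $(1,T]$ the expected running reward is $(\kappa+2\chi s-\lambda s^2)e^{\gamma(t-1)}\E X_1^2>0$, and after $T$ it is nonnegative. Hence $J(u)>0$ for large $T$.

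Since $\beta>2\mu+L^2$, the functional $J$ is a continuous quadratic form on $\{u:\|u\|<\infty\}$. Truncating and rescaling $u$ gives an admissible control with $J>0=J(0)$.

Now let $\rho=0$, so that $f=-\lambda u^2$ and $\beta<2\mu+L^2$. Put
\[
\hY_t=e^{(\beta-\mu-3L^2/2)t+LW_t},\qquad\hZ=L\hY,\qquad\hu=\min\{1,(B+LN)\hY/(2\lambda)\}.
\]
Then \eqref{bsde} and \eqref{max} hold, and $e^{-\beta t}\E\hY_t^2=e^{(\beta-2\mu-L^2)t}$ is integrable. Also $\cE_t\le-\lambda|u-\hu_t|^2$. But $J(\hu)<0=J(0)$.
\end{proof}

\subsection{Example 2 -- Necessity of mean growth}
Let $U$ be compact and $\kappa,B>0$. Consider the state $(X,\xi)\in\R^k\times\R^d$ with
\[
dX_t=Bu_t\,dt,\qquad d\xi_t=dW_t,\qquad f=\kappa|x|^2+\varphi(\xi,u),
\]
where $\varphi$ is continuous and has a bounded continuous gradient in $\xi$.

\begin{proposition}
In this problem an extremal is optimal if its gap has mean growth $\lambda>4\kappa B^2/\beta^2$. Conversely, the gap of every optimal extremal has mean growth $\kappa B^2/(4k^2\beta^2)$.
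\end{proposition}

\begin{proof}
Let $G$ be the gap. Along admissible pairs, $\cE=\kappa|\Delta|^2-G(u)$. The first claim follows from Theorem \ref{main} and Remark \ref{along}, with $\mu=L=N=\chi=0$.

If $\hu$ is optimal, Lemma \ref{identity} gives $\kappa\|\Delta\|^2\le I(G(u))$ for all $u$. Let $m_t$ be the right derivative of the convex function
\begin{equation}\label{conj}
G_t^*(r)=\max_{u\in U}\{r|u-\hu_t|-G_t(u)\},\qquad r\ge0 .
\end{equation}
Then \eqref{growth} holds. Fix $r>0$ and a stopping time $\tau$. The number $m_t(r)$ is the largest value of $|u-\hu_t|$ among the maximizers in \eqref{conj}. By measurable selection there is a control $u^r$ with $|u^r-\hu|=m(r)$ and $G(u^r)\le rm(r)$.

Split $\{t>\tau\}$ into $2k$ progressive sets $A_e$, $e\in\{\pm e_1,\dots,\pm e_k\}$, such that $\langle u^r-\hu,e\rangle\ge m(r)/\sqrt k$ on $A_e$. Use the control $u^r$ on $A_e$ and $\hu$ elsewhere. Put $M_e=I(m(r)\mathbf 1_{A_e})$ and $p=\E\int_\tau^\infty e^{-\beta t}dt$. Since $\Delta=0$ up to time $\tau$,
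\[
\frac{BM_e}{\beta\sqrt k}\le I(\langle\Delta,e\rangle)\le\sqrt p\,\|\Delta\|\le\sqrt{p\,rM_e/\kappa}.
\]
Thus $M_e\le k\beta^2rp/(\kappa B^2)$. Summing over $e$ gives $[m(r)]\le2k^2\beta^2r/(\kappa B^2)$.
\end{proof}

\subsection{Example 3 -- Cubic drift}
Let $b=x-x^3+u$, $f=-x^2-u^2$ and $U=[-1,1]$, with $\sigma$ constant. We show that every extremal is optimal if $\beta\ge5/2$. Solving the linear equation \eqref{bsde},
\[
\hY_t=-\E\Big(\int_t^\infty2\hX_s\,e^{-\int_t^s(\beta-1+3\hX_r^2)dr}ds\,\Big|\,\mathcal F_t\Big).
\]
Hence $|\hY|\le\bar y:=\sup_x2|x|/(\beta-1+3x^2)=(3(\beta-1))^{-1/2}$. Put
\[
\mathcal D=(X^2+X\hX+\hX^2)\Delta^2\ge\tfrac14(X+2\hX)^2\Delta^2 .
\]
By \eqref{max} and Young's inequality,
\[
\cE(X,u)\le-\hY(X+2\hX)\Delta^2-\Delta^2-v^2\le\bar y^2\mathcal D-v^2 .
\]
The equation for $\Delta^2$ gives $(\beta-2)\|\Delta\|^2+2I(\mathcal D)\le2I(|\Delta|v)$. So \eqref{semi} holds after integration, with $\kappa=0$, $\lambda=1$ and $2\chi=\bar y^2$. Then $\rho=\bar y^2$ and $\beta^*=2+2\bar y^2\le22/9<\beta$, and Remark \ref{along} applies.

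\section{The closed-loop FBSDE when the noise breaks ties}

We now derive mean growth from the following conditions on the coefficients.
\begin{description}
\item[(A1)] $U$ is compact and $\sigma=\sigma(x)$. The functions $b,\sigma,f$ are continuous, and $C^2$ in $x$. The functions $b,\sigma$ and the first and second $x$-derivatives of $b,\sigma,f$ are bounded. The functions $b,\nabla_xb,\nabla_xf$ are Lipschitz in $u$, uniformly in $x$.
\item[(A2)] There is $\nu>0$ such that for all $x\in\R^n$ and $u,u'\in U$,
\[
|f(x,u)-f(x,u')|+\big|\sigma(x)^\top\big(\nabla_xf(x,u)-\nabla_xf(x,u')\big)\big|\ge\nu|u-u'| .
\]
\end{description}
Condition (A1) implies (H1)--(H4). For a scalar control, one Wiener process can be enough for (A2), whatever the dimension of the state.

\begin{theorem}\label{ties}
Assume (A1) and (A2). There is $\beta_0$, depending only on the constants in these conditions, the dimensions and $\operatorname{diam}U$, with the following property. For every $\beta\ge\beta_0$ and every $x_0$, the DCP has exactly one extremal, up to null sets, and its control is the unique optimal control.
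\end{theorem}

We first show that noise creates mean growth.

\begin{lemma}\label{noise}
Let $U$ be compact with diameter $D$, and let $\beta\ge1$. Let $F_t(u)$ be continuous in $(t,u)$, with $dF_t(u)=a_t(u)\,dt+\langle\Sigma_t(u),dW_t\rangle$ for each $u$. Suppose that $|a|,|\Sigma|\le A$, that
\begin{equation}\label{incr}
\E\Big(\sup_u|F_{\tau+s}(u)-F_\tau(u)|\,\Big|\,\mathcal F_\tau\Big)\le A(\sqrt s+s)\quad\text{on }\{\tau<\infty\}
\end{equation}
for all stopping times $\tau$ and all $s>0$, and that for all $u,u'$
\begin{equation}\label{trans}
|F_t(u)-F_t(u')|+|\Sigma_t(u)-\Sigma_t(u')|\ge\nu|u-u'|\quad\text{a.e.}
\end{equation}
If $\hu_t$ maximizes $F_t$ a.e., then $G_t(u)=F_t(\hu_t)-F_t(u)$ has mean growth $c/\sqrt\beta$, where $c=c(A,\nu,k,D)>0$.
\end{lemma}

\begin{proof}
Let $(u_i)$ be a dense sequence in $U$. For $q\in\R^k$ put $F_t^q(u)=F_t(u)+\langle q,u\rangle$ and
\[
h_t(q)=\max_uF^q_t(u),\qquad\Phi_t^j(q)=j^{-2}\log\sum_{i\le j}\exp\big(j^2F_t^q(u_i)\big).
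\]
These functions are convex in $q$, and $\Phi^j\to h$ pointwise. Let $p_i$, $i\le j$, be the probability weights proportional to $\exp(j^2F_t^q(u_i))$. For a scalar or vector function $\phi$ on $U$ write
\[
\Var\phi=\tfrac12\sum_{i,l}p_ip_l|\phi(u_i)-\phi(u_l)|^2 .
\]
The Laplacian of $\Phi^j_t$ in $q$ is $j^2\Var u$. For fixed $q$, the process $\Phi^j(q)$ has drift $\delta_t=\sum_ip_ia_t(u_i)+\frac12j^2\Var\Sigma_t$. By \eqref{incr},
\[
\E\int_\tau^\infty e^{-\beta t}\delta_t\,dt
=\beta\,\E\int_\tau^\infty e^{-\beta t}(\Phi^j_t-\Phi^j_\tau)\,dt
\le A(\sqrt\beta+1)\,\E\int_\tau^\infty e^{-\beta t}dt .
\]
Hence $[j^2\Var\Sigma]\le6A\sqrt\beta$.

Put $\ell_i=\max_{l\le j}F_t^q(u_l)-F_t^q(u_i)$. Then $p_i\le e^{-j^2\ell_i}$, so $\Var F_t^q\le\sum_ip_i\ell_i^2\le j^{-3}$. For $|q|\le\nu/2$, inequality \eqref{trans} holds for $F^q$ with $\nu/2$ in place of $\nu$. Thus $\Var u\le8\nu^{-2}(\Var F_t^q+\Var\Sigma_t)$, and by convexity
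\[
[\partial^2_{q_iq_i}\Phi^j(q)]\le\Gamma:=8(1+6A)\nu^{-2}\sqrt\beta\qquad(|q|\le\nu/2,\ i\le k).
\]
Take $q=ze_i$, integrate against $(s-|z|)^+dz$, and let $j\to\infty$. By Fatou's lemma,
\[
\Psi_t(s):=\sum_{i=1}^k\big(h_t(se_i)+h_t(-se_i)-2h_t(0)\big)
\]
satisfies $[\Psi(s)]\le k\Gamma s^2$ for $0<s\le\nu/2$.

The function $G_t^*(r)$ of \eqref{conj} is the maximum over $|q|\le r$ of the nonnegative convex function $h_t(q)-h_t(0)-\langle q,\hu_t\rangle$. This ball lies in the convex hull of the points $\pm\sqrt k\,re_i$, so $G_t^*(r)\le\Psi_t(\sqrt k\,r)$. The right derivative $m_t$ of $G_t^*$ satisfies \eqref{growth} and $m_t(r)\le\min\{D,G_t^*(2r)/r\}$. Therefore $[m(r)]\le4k^2\Gamma r$ if $r\le\nu/(4\sqrt k)$, and $[m(r)]\le4\sqrt k\,Dr/\nu$ otherwise.
\end{proof}

The lemma cannot be applied directly to an arbitrary extremal, because the process $Z$ might cancel the noise in (A2). We construct one extremal with small $Z$ by a continuity argument, and then compare all others with it.

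\begin{proof}[Proof of Theorem \ref{ties}]
Let $W'$ be an $n$-dimensional Wiener process independent of $W$. For $\vartheta,\varepsilon\in[0,1]$, consider the problem with reward $f$ and dynamics
\[
dX_t=\vartheta b(X_t,u_t)\,dt+\sigma(X_t)\,dW_t+\varepsilon\,dW'_t
\]
in the filtration of $(W,W')$. Its diffusion matrix is $\sigma_\varepsilon=(\sigma,\varepsilon\,\mathrm{Id})$. The constants $C,c,\eta,\kappa,\chi$ below do not depend on $\beta,\vartheta,\varepsilon$ or the initial state. We take $\beta$ large, uniformly in $\vartheta$, $\varepsilon$ and the initial state.

\emph{Step 1: estimates for all extremals.} For any control, \eqref{bsde} is a linear equation with bounded coefficients and bounded free term $\phi=\nabla_xf(X,u)$. For large $\beta$ it has a unique solution with $\|Y\|+\|Z\|<\infty$; see \cite{PS} and \cite[Section 3]{MV}. It\^o's formula for $e^{-\beta t}|Y_t|^2$ gives, on $\{\tau<\infty\}$,
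\begin{multline}\label{apriori}
|Y_\tau|^2+\E\Big(\int_\tau^\infty e^{-\beta(t-\tau)}\big(\tfrac\beta4|Y_t|^2+\tfrac12|Z_t|^2\big)dt\,\Big|\,\mathcal F_\tau\Big)\\
\le\frac2\beta\,\E\Big(\int_\tau^\infty e^{-\beta(t-\tau)}|\phi_t|^2dt\,\Big|\,\mathcal F_\tau\Big).
\end{multline}
The same estimate holds for any free term with $\|\phi\|<\infty$. In our case it yields $|Y|\le C/\beta$ and $[\,|Z|^2]\le C$.

Let $G$ be the gap of an extremal. By Taylor's formula in $x$ and (A1),
\begin{equation}\label{taylor}
|\cE_t(x,u)+G_t(u)|\le K_t|x-\hX_t|^2+2\chi|x-\hX_t||u-\hu_t|,
\end{equation}
where $K_t=C(1+|\hZ_t|)$ and $[K]\le\kappa$.

\emph{Step 2: regular extremals.} Call an extremal \emph{regular} if $\vartheta|\hZ|\le\eta$ a.e., where $\eta\in(0,1]$ is chosen below. In that case $\hX$ and $\vartheta\hY$ have drift and diffusion coefficients bounded by $C$. Hence
\[
F_t(u)=f(\hX_t,u)+\vartheta\langle b(\hX_t,u),\hY_t\rangle
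\]
satisfies the boundedness assumptions of Lemma \ref{noise} and \eqref{incr}, with $A=C$. By (A2), the left side of \eqref{trans} is at least $(\nu-C/\beta-C\eta)|u-u'|$. Fix $\eta$ so that this is at least $\nu|u-u'|/2$ for large $\beta$. The gap of a regular extremal then has mean growth $\lambda=c/\sqrt\beta$.

Apply Proposition \ref{hardy} with $N=0$ and the constants $4\kappa,4\chi$. For large $\beta$ we have $\theta\le2$, $\rho\le C\sqrt\beta$ and $\beta^*\le C\sqrt\beta\le\beta/2$. Thus, for every $K'\ge0$ with $[K']\le2\kappa$ and every admissible pair,
\begin{equation}\label{half}
I\big(K'|\Delta|^2+4\chi|\Delta|v\big)\le\tfrac12I(G(u))+C\beta^{-1/2}|\Delta_0|^2 .
\end{equation}
If $\Delta_0=0$, then Lemma \ref{identity}, \eqref{taylor}, \eqref{half} and Lemma \ref{carleson} with $\Lambda=1$ give
\begin{equation}\label{quad}
J(\hu)-J(u)\ge\tfrac12I(G(u))\ge\tfrac12\lambda\beta\,I(v)^2 .
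\end{equation}

\emph{Step 3: the elliptic problems.} Fix $\varepsilon>0$ and $\beta$, and let $V=V^\vartheta$ be the value function. The usual estimates for the state equation show that $V^\vartheta$ is Lipschitz, uniformly in $\vartheta$, and that $\sup|V^\vartheta-V^{\vartheta'}|\le C|\vartheta-\vartheta'|$.

For a uniformly elliptic uncontrolled diffusion with bounded Lipschitz coefficients and a Lipschitz reward, the value function is a $C^2$ solution of the Bellman equation \cite[Section 3.5]{ABG}. Here this reads
\begin{equation}\label{hjb}
\tfrac12\Tr(\sigma_\varepsilon\sigma_\varepsilon^\top D^2V)=\beta V-\max_{u\in U}\{\vartheta\langle b(x,u),\nabla V\rangle+f(x,u)\}.
\end{equation}
(The cost in \cite{ABG} is nonnegative. To reduce to that case, add $(\beta-\mathcal L^u)\psi$ to $-f$, where $\mathcal L^u$ is the generator and $\psi=k_1(1+|x|^2)^{1/2}+k_2$ with suitable constants.)

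The right side of \eqref{hjb} has bounded oscillation on unit balls. In each unit ball, the Lipschitz function $V$ is touched from above at one point, and from below at another, by paraboloids of bounded opening. So both sides of \eqref{hjb} are bounded. Apply the interior $W^{2,p}$ and Schauder estimates \cite[Theorem 9.11, Corollary 6.3]{GT} on unit balls, after subtracting from $V$ its value at the centre. They bound $D^2V^\vartheta$ in the H\"older space $C^{0,1/2}(\R^n)$, uniformly in $\vartheta$, though not in $\varepsilon$ or $\beta$. By interpolation,
\[
H(\vartheta):=\sup_x|D^2V^\vartheta(x)|
\]
is finite and continuous in $\vartheta$. The right side of \eqref{hjb} is now Lipschitz, so $V\in W^{3,p}_{\rm loc}$ for all $p<\infty$ \cite[Theorem 9.19]{GT}.

Let $\alpha(x)$ be a Borel maximizer in \eqref{hjb}. An equation with bounded Borel drift and bounded, Lipschitz, uniformly elliptic diffusion has a strong solution \cite{Ve}. So the feedback $\hu_t=\alpha(\hX_t)$ is admissible from every initial state, and it is optimal by It\^o's formula.

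For fixed $x$, the maximum in \eqref{hjb} is touched from below at $x$ by the expression with $u=\alpha(x)$ frozen. At almost every $x$ we may therefore differentiate \eqref{hjb} with the control frozen. The It\^o--Krylov formula for $W^{2,p}_{\rm loc}$ functions \cite[Section 2.10]{Kr}, applied to $\nabla V$, then shows that
\[
\hY=\nabla V(\hX),\qquad\hZ=D^2V(\hX)\sigma_\varepsilon(\hX)
\]
solve \eqref{bsde}. We have obtained an extremal.

\emph{Step 4: these extremals are regular.} Let $\bar\sigma=\sup|\sigma_1|$, and suppose that $\vartheta\bar\sigma H(\vartheta)\le\eta$. Then the extremal of Step 3 is regular for every initial state $\widehat x$. Apply Lemma \ref{identity}, \eqref{taylor} and \eqref{half} to pairs started at $x$. Arbitrary controls give an upper bound for $V(x)$, and the control $u=\hu$ gives a lower bound. Together they yield
\[
|V(x)-V(\widehat x)-\langle\nabla V(\widehat x),x-\widehat x\rangle|\le C\beta^{-1/2}|x-\widehat x|^2 .
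\]
So $H(\vartheta)\le C\beta^{-1/2}$, and $\vartheta\bar\sigma H(\vartheta)\le\eta/2$ for large $\beta$.

The continuous function $\vartheta\mapsto\vartheta\bar\sigma H(\vartheta)$ thus vanishes at $0$ and takes no value in $(\eta/2,\eta]$. Hence the extremal of Step 3 is regular for $\vartheta=1$. The required size of $\beta$ does not depend on $\varepsilon$.

\emph{Step 5: removing the added noise.} Let $\vartheta=1$. Denote the regular extremal started at $x_0$ by $(X^\varepsilon,u^\varepsilon,Y^\varepsilon,Z^\varepsilon)$, and the payoff by $J^\varepsilon$. We have $|J^\varepsilon(u)-J^0(u)|\le C\varepsilon$ for all controls. A control adapted to $(W,W')$ becomes admissible for the DCP once the path of $W'$ is fixed. So $\sup J^0$ equals the value $\bar J$ of the DCP. By \eqref{quad}, every control $u$ of the DCP satisfies
\begin{equation}\label{cauchy}
\tfrac12\lambda\beta\,I(|u-u^\varepsilon|)^2\le\bar J-J(u)+C\varepsilon .
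\end{equation}
Consequently a maximizing sequence is Cauchy for the norm $I(|\cdot|)$. Its limit $u^*$ is adapted to $W$, and it is optimal by continuity of $J$. By \eqref{cauchy}, $u^\varepsilon$ converges to every optimal control. So $u^*$ is the only one.

Let $(X^*,Y^*,Z^*)$ be the state and adjoint processes of $u^*$. Then $\|X^\varepsilon-X^*\|\to0$. The difference of $(Y^\varepsilon,Z^\varepsilon)$ and $(Y^*,(Z^*,0))$ solves a linear equation as in Step 1, whose free term tends to zero in $\|\cdot\|$ by dominated convergence. By \eqref{apriori} this difference tends to zero. Passing to an a.e.\ convergent subsequence, we obtain \eqref{max} for $u^*$, and $|Z^*|\le\eta$. Thus $(X^*,u^*,Y^*,Z^*)$ is a regular extremal of the DCP.

\emph{Step 6: uniqueness.} Let $(X,u,Y,Z)$ be any extremal of the DCP, and put $\Delta=X-X^*$, $v=|u-u^*|$. Let $K,G$ and $K^*,G^*$ be the quantities in \eqref{taylor} for the two extremals. Apply Lemma \ref{identity} to each extremal, with the other as competitor, and add. The payoffs cancel. Since $G\ge0$, \eqref{taylor} and \eqref{half} give
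\[
0\le I\big((K+K^*)|\Delta|^2+4\chi|\Delta|v\big)-I(G^*(u))\le-\tfrac12I(G^*(u)).
\]
By Lemma \ref{carleson} with $\Lambda=1$, we get $u=u^*$ a.e. The state and the adjoint pair are determined by the control, which completes the proof.
\end{proof}

\begin{remark}
Neither (A2) nor the lower bound on $\beta$ can be omitted. For $dX=u\,dt$, $x_0=0$, $U=[-1,1]$ and $f=1-\cos x$, the zero control is extremal and nonoptimal for every $\beta$.

Next let $0\le\psi\in C_c^\infty(0,\infty)$, $\psi\ne0$, and $U=\{0,1\}$. Start from the origin with
\[
dX=\psi(\xi)(1-u)\,dt,\qquad d\xi=dW,\qquad f=M(1-\cos x)+\xi u .
\]
Conditions (A1) and (A2) hold. The control $\hu=\mathbf 1_{\{\xi>0\}}$ keeps $X$ and its adjoint at zero, so it is extremal, and its payoff does not depend on $M$. For any fixed $\beta$, the control $u=0$ does better once $M$ is large.
\end{remark}

\subsection{Harvesting in a logistic system}
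Consider $l$ competing species harvested with a common effort $u$, whose unit cost $\xi$ is random:
\[
dX^i_t=X^i_t\Big(a_i-\sum_{j=1}^lb_{ij}X^j_t-q_iu_t\Big)dt,\qquad d\xi_t=\alpha(\xi_t)\,dt+\varsigma\,dW_t .
\]
Here $a_i,b_{ii},\varsigma>0$, $b_{ij},q_i\ge0$, $\alpha\in C_b^2(\R)$, and $U\subset[0,\infty)$ is compact. The reward is
\[
f=f_0(x)+\Big(\sum_ip_iq_ix_i-\xi\Big)u+f_1(u),
\]
with prices $p_i$, an arbitrary $f_0\in C^2$ and an arbitrary continuous $f_1$.

Start in the box $\prod_i[0,a_i/b_{ii}]$, which is invariant under every control. Cutting off the dependence on $x$ outside a neighbourhood of this box changes neither the payoffs nor the extremals, and it gives (A1). Condition (A2) holds with $\nu=\varsigma$. By Theorem \ref{ties}, for all large $\beta$ the Pontryagin system of this model has exactly one extremal, and its control is the optimal harvesting policy. This holds although no population equation contains noise.

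\end{document}
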